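# One Spectral Embedding for All Bandwidths: Near-Optimal Relational Features for Every Radial Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral features of a Gaussian kernel put datasets with unrelated attributes into a common format, but they depend on a bandwidth that must be fixed before the downstream task is known. We prove that this choice can be avoided at almost no cost. For every dataset in every dimension, a greedy label-free algorithm finds $r$ features that approximate every unit-norm function of every Gaussian kernel, at all bandwidths at once, with mean squared error $O(\ln\ln r/r)$. The same features serve every radial kernel that is positive definite in all dimensions. The rate $1/r$ cannot be beaten even for one known kernel, and the algorithm attains it in fixed dimension. In contrast, concatenating leading eigenvectors of several kernels can leave error $\Omega(1/\sqrt r)$, however the kernels are chosen. We also give a bound that adapts to the information gain of the best kernel. For average-case error, we show that concatenation is optimal once its bandwidths follow an explicit rule: $\Theta(k\ln(1/\varepsilon))$ features are necessary and sufficient to match rank-$k$ kernel PCA for all these kernels, up to a constant factor and an additive $\varepsilon$.

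## 1 Introduction

Graph datasets from different domains carry node attributes of different dimensions and meanings. A model that is pretrained across domains therefore needs a common input format. Pairwise similarities provide one, because a kernel matrix and its leading eigenvectors make sense for any attributes.

GraphVec (Feng and Fan, 2026) is built on this idea. It forms Gaussian kernel matrices over all nodes of a dataset at $Q$ bandwidths, which are fixed multiples of the mean distance, and concatenates $\bar d$ leading eigenvectors of each. Its authors use several bandwidths because one bandwidth reveals only part of the attributes, and they leave the best choice as an open problem. The underlying question is whether a short feature vector, computed without labels, can retain what *any* bandwidth would have revealed.

Three obstacles stand in the way. First, a dataset can have structure at arbitrarily many scales. Second, the usual comparison between two bandwidths loses a factor exponential in the attribute dimension. Third, kernel matrices at different bandwidths do not commute, so their eigenvectors move with the bandwidth.

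This work answers the question affirmatively and determines the cost up to a doubly logarithmic factor.

- We prove that $O(\lambda^{-1}\ln\ln(1/\lambda))$ features give error $\lambda$ for all bandwidths and all unit-norm tasks. The count is independent of the number of nodes, the dimension and the range of scales. A greedy algorithm attains it (Theorems 3.2 and 3.3).
- We construct one feature space that competes with the best radial kernel for each task, as measured by information gain (Theorem 3.4).
- We give a bandwidth rule under which the GraphVec layout is optimal on average, up to constants (Theorems 3.5 and 4.2).
- We show that in the worst case this layout needs quadratically more features than our algorithm, up to the $\ln\ln$ factor (Theorem 4.1).

## 2 Related Work

**Families of kernels.** Gaussian reproducing kernel Hilbert spaces are nested, with norms comparable up to a factor exponential in the dimension (see Belkin, 2018). Ying and Zhou (2007) studied the statistical cost of learning the bandwidth from labels. Multi-kernel spectral methods use eigenvectors of a combined kernel (Lin et al., 2026). Latz et al. (2019) and Kressner et al. (2020) compress parameterized covariance matrices, the latter with error certificates. Fink Shustin and Avron (2022) construct quadrature features for a bounded hyperparameter range in low dimension. To our knowledge, none of these works bounds the size of one feature space independently of both the dimension and the bandwidth range.

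**Maximal inequalities.** Our main theorem is a weak-type maximal inequality for a matrix semigroup. Yeadon (1977) proved such an inequality for time averages, and Lemma B.1 adapts his argument to a finite horizon. Junge and Xu (2007) treated individual times in $L_p$ for $p>1$. Applied here, their theorem would give $C_p\lambda^{-p}$ features, without adapting to the dataset. For the scalar heat semigroup on $\mathbb R^d$, Spector and Stockdale (2026) recently obtained the weak-type constant $O(\ln d)$. We obtain the same dependence for kernel matrices, together with a dimension-free bound. Their proof, like ours, controls half a derivative in logarithmic time, but it relies on partial balayage and the Mellin transform.

**Other ingredients.** Lemma 3.1 extends the Gaussian case of an inequality of Vybíral (2020). Its proof uses operator convexity in the way Buscemi et al. (2016) did for entropy gain. The analysis of the greedy algorithm uses the volume argument of DeVore et al. (2013).

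## 3 Methodology

### 3.1 Bandwidth-Free Relational Features: Problem Setup

Let $x_1,\dots,x_n\in\mathbb R^d$ be the attributes of all nodes in a dataset, with repetitions allowed. Define

$$D_{ij}=\|x_i-x_j\|^2,\qquad K_t=\frac1n\big[e^{-tD_{ij}}\big]_{i,j=1}^n,\qquad t\in[0,\infty],$$

where $K_\infty$ is the limit. Larger $t$ means a narrower kernel, and $\operatorname{tr}K_t=1$.

A *radial kernel* is a mixture $K=\int K_t\,d\pi(t)$ for a probability measure $\pi$ on $[0,\infty]$. By Schoenberg (1938), this covers every normalized continuous function of distance that is positive definite in all dimensions. Examples are the Laplace, Matérn and rational quadratic kernels.

A feature matrix $Z\in\mathbb R^{n\times r}$ is judged by its column space $V$. Let $P_V^\perp$ be the orthogonal projection onto $V^\perp$, and set

$$\operatorname{wc}(V,K)=\|P_V^\perp KP_V^\perp\|_2,\qquad \operatorname{av}(V,K)=\operatorname{tr}(P_V^\perp K).$$

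Both quantities measure the error $\min_w\frac1n\|f(X)-Zw\|^2$ of a linear readout. The first is its supremum over the unit ball of the kernel's Hilbert space $\mathcal H$. The second is its mean when $f$ is the kernel's Gaussian process.

With eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$, the benchmarks for one known kernel are

$$e_k(K)=\sum_{i>k}\sigma_i(K),\qquad \gamma_\lambda(K)=\ln\det(I+K/\lambda)\le\frac1\lambda .$$

Here $e_k$ is the error of rank-$k$ kernel PCA, and $\gamma_\lambda$ is twice the usual information gain. Throughout, $c$ and $C$ denote positive absolute constants.

### 3.2 Dimension-Free Comparison of Two Bandwidths

All our upper bounds start from one inequality, which is proved in Appendix A.

**Lemma 3.1.** *Let $\lambda>0$ and $S_t=I+K_t/\lambda$. For $0\le s\le t\le\infty$,*

$$\operatorname{tr}(S_t^{-1}S_s)\le n,\qquad\text{equivalently}\qquad \operatorname{tr}(S_t^{-1}K_s)\le\operatorname{tr}(S_t^{-1}K_t).$$

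Thus a wide kernel puts little total mass on the directions that a narrow kernel discards.

### 3.3 One Feature Space for All Bandwidths

Controlling total mass at each bandwidth is much weaker than controlling every direction at all bandwidths together. The main theorem does the latter. For $0<\lambda\le1$, write

$$\ell(\lambda)=\ln\big(2+\min\{d,\ \ln(1/\lambda)\}\big).$$

**Theorem 3.2.** *For every dataset, every $\lambda\in(0,1]$ and every $T\in[0,\infty]$, there is a subspace $V\subseteq\mathbb R^n$ such that*

$$\dim V\le C\,\ell(\lambda)\,\gamma_\lambda(K_T)\qquad\text{and}\qquad \operatorname{wc}(V,K_t)\le\lambda\quad\text{for all }t\in[0,T].$$

*In particular, one subspace of dimension at most $C\ell(\lambda)/\lambda$ has $\operatorname{wc}(V,K)\le\lambda$ for every radial kernel $K$.*

The proof is in Appendix B. We note three consequences.

- The count $C\ell(\lambda)/\lambda$ is optimal up to $\ell(\lambda)$, and hence up to a constant in fixed dimension. Indeed, $r+1$ distinct points have $K_\infty=I/(r+1)$, so any $r$ features leave error $1/(r+1)$.
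- The guarantee passes to graph vectors. Let graph $G$ have $n_G$ nodes and a propagation matrix with $\|A_G\|_2\le1$. Take the target $y_G=n_G^{-1}\mathbf 1^\top A_Gf(X_G)$ and the vector $g_G=n_G^{-1}Z_G^\top A_G^\top\mathbf 1$. By Cauchy–Schwarz, some $w$ has $\sum_G\frac{n_G}{n}(y_G-w^\top g_G)^2\le\lambda\|f\|_{\mathcal H}^2$.
- The dimension-free bound applies to any dissimilarity that is a squared Euclidean distance in some space. This includes the family $e^{-t\|x-x'\|_1}$.

### 3.4 Greedy Construction of the Features

The features can be computed without choosing a bandwidth.

> **Algorithm 1: Greedy bandwidth scan**
>
> **Input:** the attributes and a feature count $r$. Set $V_0=\{0\}$.
>
> For $i=0,\dots,r-1$:
> 1. Choose $t_i\in[0,\infty]$ maximizing $\operatorname{wc}(V_i,K_t)$. Stop if the maximum is $0$.
> 2. Let $u_i$ be a leading unit eigenvector of $P_{V_i}^\perp K_{t_i}P_{V_i}^\perp$.
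> 3. Set $V_{i+1}=V_i+\operatorname{span}(u_i)$.
>
> **Output:** the features $u_0,u_1,\dots$ and their span $V$.

**Theorem 3.3.** *For every dataset, every $r\ge1$ and every radial kernel $K$, the output satisfies $\operatorname{wc}(V,K)\le C\ell(1/r)/r$.*

Step 1 may be restricted to $O(r^2)$ bandwidths with the same guarantee (Appendix C). Translating, rotating or rescaling the attributes leaves the family $\{K_t\}$ unchanged, so no normalization by the mean distance is needed.

### 3.5 Competing with the Best Kernel

Kernels with fast spectral decay allow errors far below $1/r$. One feature space can exploit this for all kernels together.

**Theorem 3.4.** *For every dataset, every integer $k\ge1$ and every $\varepsilon\in(0,1/2]$, there is a subspace $V$ with*

$$\dim V\le Ck\ln(1/\varepsilon)\,\ell(\varepsilon/k)$$

*such that $\operatorname{wc}(V,K)\le\lambda$ for every radial kernel $K$ and every $\lambda\ge\varepsilon/k$ with $\gamma_\lambda(K)\le k$.*

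Suppose the node labels are $f(x_i)$ plus independent centered noise of variance $\sigma^2$. Least squares on $V$ then has in-sample risk at most $\lambda\|f\|_{\mathcal H}^2+\sigma^2\dim V/n$. Up to the logarithmic factors, this is the standard information-gain bound for ridge regression with the right kernel.

### 3.6 Bandwidth Selection for Multi-Scale Concatenation

A *$(Q,\bar d)$-concatenation* is the column space of $[Z_1,\dots,Z_Q]$, where each $Z_q=U_{\bar d}\Sigma_{\bar d}^{1/2}$ consists of the leading $\bar d$ scaled eigenvectors of a radial kernel. GraphVec has this form, and its orthogonal alignment does not change the column space.

**Theorem 3.5.** *Let $k\ge1$, $\delta\in(0,1]$ and $\varepsilon\in(0,1)$. Set*

$$Q=\Big\lceil\frac{\ln(1/\varepsilon)}{\ln(1+\delta)}\Big\rceil,\qquad \bar d=k+\Big\lceil\frac{k}{\delta^2}\Big\rceil,\qquad t_q=\max\{t\in[0,\infty]:e_k(K_t)\le(1+\delta)^{-q}\}.$$

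*The concatenation $V$ built from $K_{t_1},\dots,K_{t_Q}$ satisfies*

$$\operatorname{av}(V,K)\le(1+\delta)^3\big(e_k(K)+\varepsilon\big)\qquad\text{for every radial kernel }K.$$

For $\delta=1$ the rule is to keep $2k$ eigenvectors each time the spectral tail $e_k$ halves. The bandwidths are spaced by tail mass, and the distances between them play no role.

## 4 Lower Bounds and Comparisons

### 4.1 Comparison with Multi-Scale Concatenation

**Theorem 4.1.** *Fix $Q,\bar d\ge1$.*

*(a) There is a dataset on which every $(Q,\bar d)$-concatenation $V$ has*
$$\sup_t\operatorname{wc}(V,K_t)\ge\frac1{25\sqrt{Q\bar d}}.$$

*(b) Fix $c_1,\dots,c_Q>0$ and a rational $\varepsilon\in(0,1)$. Use the Gaussian kernels with $t_q=c_q/\mu^2$, where $\mu$ is the mean pairwise distance. There is a dataset with $e_2(K_\infty)\le\varepsilon$ but $\operatorname{av}(V,K_\infty)\ge(1-\varepsilon)/2$.*

In part (a) the kernels may be chosen after seeing the dataset. Part (b) shows that a fixed grid cannot replace the rule of Theorem 3.5. The resulting worst-case errors with $r$ features are as follows.

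| Features | Tasks | Worst-case error |
|---|---|---|
| Kernel PCA | One known kernel | $\Theta(1/r)$ |
| Any concatenation with $Q\bar d=r$ | All radial kernels | $\Omega(1/\sqrt r)$ |
| Algorithm 1, any $d$ | All radial kernels | $O(\ln\ln r/r)$ |
| Algorithm 1, fixed $d$ | All radial kernels | $\Theta(1/r)$ |

### 4.2 Necessity of the Logarithmic Factors

The factor $\ln(1/\varepsilon)$ in Theorems 3.4 and 3.5 is needed by every method.

**Theorem 4.2.** *(a) Let $A\ge1$, $k\ge2$ and $0<\varepsilon\le(9A)^{-2}$. On some dataset in $\mathbb R$, every $V$ with $\operatorname{av}(V,K_t)\le A(e_k(K_t)+\varepsilon)$ for all $t$ has $\dim V\ge ck\ln(1/\varepsilon)/\ln(9A)$.*

*(b) Let $0<\varepsilon\le1/64$ and $k\ge3\ln(1+k/\varepsilon)$. On some dataset in $\mathbb R$, every $V$ with the error guarantee of Theorem 3.4 has $\dim V\ge ck\ln(1/\varepsilon)$.*

We do not know whether the factor $\ell$ is needed. Removing it would have the following consequence in harmonic analysis.

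**Proposition 4.3.** *Suppose there is a constant $C_0$ such that every dataset and every $\lambda\in(0,1]$ admit $V$ with $\dim V\le C_0/\lambda$ and $\sup_t\operatorname{wc}(V,K_t)\le\lambda$. Then $f\mapsto\sup_{1\le t\le2}|e^{t\Delta}f|$ has weak type $(1,1)$ on $\mathbb R^q$ with a constant independent of $q$.*

The best bound we know for this operator is the $O(\ln q)$ bound of Spector and Stockdale (2026).

## 5 Conclusions

One label-free spectral embedding can serve every bandwidth, at a worst-case cost within a $\ln\ln$ factor of serving a single known kernel. Multi-scale concatenation is optimal on average when its bandwidths are spaced by spectral tail mass, but it is polynomially suboptimal in the worst case. These results concern the information that the features retain on a given dataset. They do not address the alignment of coordinates between datasets or the training of the network that follows, and we report no experiments. Whether $\ell$ can be replaced by a constant remains open.

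## A Notations and Proof for Lemma 3.1

We write $\preceq$ for the positive semidefinite order. For fixed $\lambda$, let $\gamma(t)=\gamma_\lambda(K_t)=\ln\det S_t$. A *limit of subspaces* means a subsequential limit of their orthogonal projections. It preserves dimension bounds and non-strict bounds on quadratic forms.

Define $\Phi_t(Y)=[e^{-tD_{ij}}Y_{ij}]$. Then

$$\Phi_t(Y)=\mathbb E\,[UYU^*],\qquad U=\operatorname{diag}\big(e^{\mathrm i\langle\omega,x_j\rangle}\big),\quad\omega\sim\mathcal N(0,2tI_d).\tag{1}$$

So $\Phi_t$ preserves order, fixes $I$, and is self-adjoint for the trace inner product. Also $\Phi_h(K_s)=K_{s+h}$ and $\Phi_h(S_s)=S_{s+h}$. Since inversion is operator convex, (1) gives $\Phi_h(Y)^{-1}\preceq\Phi_h(Y^{-1})$ for $Y\succ0$.

*Proof of Lemma 3.1.* By continuity assume $t<\infty$, and put $h=(t-s)/2$. Then

$$\operatorname{tr}(S_t^{-1}S_s)\le\operatorname{tr}\big(\Phi_h(S_{s+h}^{-1})S_s\big)=\operatorname{tr}\big(S_{s+h}^{-1}\Phi_h(S_s)\big)=n.\qquad\square$$

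For $A,B\succ0$, let $\mu_i$ be the eigenvalues of $B^{-1}A$, and define the *excess of $A$ over $B$* by

$$\rho(A,B)^2=\sum_i(\ln_+\mu_i)^2,\qquad \ln_+=\max\{\ln,0\}.$$

By the min–max principle for $v^\top Av/v^\top Bv$, the excess does not increase when $B$ increases. It also does not increase when both forms are restricted to a subspace.

If $\bar S$ is an average of matrices $S_u$ with $u\in[s,t]$, then

$$\rho(S_s,\bar S)^2\le2\big(\gamma(t)-\gamma(s)\big).\tag{2}$$

Indeed, Lemma 3.1 and convexity of inversion give $\operatorname{tr}(\bar S^{-1}S_s)\le n$. Lemma 3.1 also gives $\operatorname{tr}(S_t^{-1}\bar S)\le n$, so $\ln\det\bar S\le\gamma(t)$ by AM–GM. Summing $(\ln_+\mu)^2\le2(\mu-1-\ln\mu)$ over the eigenvalues of $\bar S^{-1}S_s$ proves (2). In particular, $\gamma$ is nondecreasing.

## B Proof for Theorem 3.2

### B.1 Main Proof

We arrange a fine grid of bandwidths in a shallow forest with total excess $O(\gamma(T))$. We then control the roots, the other vertices, and the bandwidths between grid points, in that order.

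For $T=0$, take $V=\operatorname{span}(\mathbf 1)$. The case $T=\infty$ follows from finite $T$ by a limit of subspaces. So assume $0<T<\infty$.

Let $m=1+\lceil\ln(1/\lambda)\rceil$, and let $M$ be the least positive integer with $2^M\ge\min\{d,8m^2\}$. Then $M\le C\ell(\lambda)$.

**The forest.** For $\theta\in[0,1]$, consider the points $s<T$ with $\log_2s\in\theta+2^{-M}\mathbb Z$. Let $\mathcal G$ consist of these points and $T$. The *level* of such an $s<T$ is the least $j\ge0$ with $\log_2s\in\theta+2^{-j}\mathbb Z$. Each vertex $s\in\mathcal G$ carries the matrix $S_s$, and $T$ is a root. Assign parents as follows.

1. A point of level $j\ge1$ has parent $p_j(s)=\min\{2^{2^{-j}}s,\,T\}$. This is $T$ or a point of smaller level, and $p_j(s)-s\le2^{-j}s$.
2. A point $s\le T/4$ of level $0$ has as parent a new root, which carries $\bar S_s=\frac1s\int_s^{2s}S_u\,du$.
3. The at most two points of level $0$ in $(T/4,T)$ have parent $T$.

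The forest has depth at most $M+1$. Sum the squared excess of child over parent along the edges of type 1, and average over $\theta$. By Lemma B.2, the result is at most

$$\int_0^T\sum_{j=1}^M2^j\rho(S_s,S_{p_j(s)})^2\,\frac{ds}{s\ln2}\le\frac4{\ln2}\int_0^T\gamma'(s)\,ds\le6\gamma(T).$$

Fix a $\theta$ for which the sum is at most $6\gamma(T)$. By (2), the edges of type 2 contribute at most $2\sum_s(\gamma(2s)-\gamma(s))\le2\gamma(T)$, since the sum telescopes. Those of type 3 contribute at most $4\gamma(T)$. The total is at most $12\gamma(T)$.

**The roots.** Let $W_0$ be the subspace from Lemma B.1. For a unit vector $v\in W_0$ and $s\le T/4$,

$$v^\top\bar S_sv\le1+\frac1{\lambda s}\int_0^{2s}v^\top K_uv\,du\le3.$$

At most $\gamma(T)$ eigenvalues of $S_T$ exceed $3$. Intersect $W_0$ with the span of the remaining eigenvectors. This gives a subspace $W_1$ of codimension at most $5\gamma(T)$, on which every root form is at most $3\|v\|^2$.

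**The grid.** Restrict all forms to $W_1$. For $s_0>0$, the vertices $s\ge s_0$ and their roots form a finite forest. Apply Lemma B.3 to it, and take a limit of subspaces as $s_0\to0$. We obtain $W\subseteq W_1$ whose codimension in $\mathbb R^n$ is at most

$$5\gamma(T)+\frac{M+1}{4}\cdot12\gamma(T)=(3M+8)\gamma(T).$$

For every unit $v\in W$ and $s\in\mathcal G$ we have $v^\top S_sv\le3e^2$, and hence $v^\top K_sv\le22\lambda$.

**All bandwidths.** Each $t\in(0,T]$ lies in an interval $[b/2,b]$ with $b\in\mathcal G$. Lemma B.4 applies there with $\eta=2^{-M}$ and gives $v^\top K_tv\le63\lambda$. Continuity covers $t=0$. So $V=W^\perp$ has error at most $63\lambda$ on $[0,T]$.

Now replace $\lambda$ by $\lambda/63$, using $\gamma_{\lambda/63}\le63\gamma_\lambda$ and $\ell(\lambda/63)\le C\ell(\lambda)$. This proves the first assertion. The second follows from $T=\infty$, the bound $\gamma_\lambda\le1/\lambda$, and convexity of $\operatorname{wc}(V,\cdot)$. $\square$

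### B.2 Supporting Lemmas and Their Proofs

**Lemma B.1 (Time averages).** *For $0<T<\infty$ there is a subspace $W_0$ of codimension at most $4\gamma(T)$ such that*
$$\int_0^sv^\top K_uv\,du\le\lambda s\|v\|^2\qquad\text{for all }v\in W_0,\ 0\le s\le T/2.$$

*Proof.* Fix an integer $N\ge1$. Put $h=T/(2N)$ and $Y_j=\sum_{i=0}^{j-1}(K_{ih}-\lambda I)$. Thus $Y_0=0$ and $Y_j=K_0-\lambda I+\Phi_h(Y_{j-1})$. Define

$$\psi_p=\max\Big\{\sum_{j=0}^p\operatorname{tr}(E_jY_j):\ E_j\succeq0,\ \sum_{j=0}^pE_j=I\Big\}.$$

For each $p\ge1$, fix a maximizer and put $c_p=\operatorname{tr}(I-E_0)$. The range of $E_0$ has codimension at most $c_p$. If $v$ is in this range, a small multiple of $vv^\top$ can be moved from $E_0$ to $E_j$. Optimality therefore gives $v^\top Y_jv\le0$ for all $j\le p$.

The list $\Phi_h(E_0+E_1),\Phi_h(E_2),\dots,\Phi_h(E_p)$ is feasible for $\psi_{p-1}$. Hence

$$\psi_p=\operatorname{tr}\big((I-E_0)(K_0-\lambda I)\big)+\sum_{j=1}^p\operatorname{tr}\big(\Phi_h(E_j)Y_{j-1}\big)\le1-\lambda c_p+\psi_{p-1}.$$

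Since $\psi_0=0$, summing gives $\lambda\sum_{p=1}^{2N}c_p\le2N-\psi_{2N}$.

Let $H=I-S_T^{-1}$. Then $\operatorname{tr}H\le\gamma(T)$, because $y/(1+y)\le\ln(1+y)$. Lemma 3.1 gives $\operatorname{tr}(S_T^{-1}K_u)\le\lambda\operatorname{tr}H$ for $u\le T$. Testing with $E_{2N}=H$ and $E_0=S_T^{-1}$ yields

$$\psi_{2N}\ge2N(1-2\lambda\operatorname{tr}H).$$

So $\sum_pc_p\le4N\gamma(T)$, and some $p\in(N,2N]$ has $c_p\le4\gamma(T)$. Take a limit of the corresponding ranges as $N\to\infty$. The conclusion follows because $hY_{\lfloor s/h\rfloor}\to\int_0^s(K_u-\lambda I)\,du$. $\square$

Inequality (2) bounds the excess on one level of the forest. The next lemma bounds all levels together, by comparing $\Phi_h$ with a nonlinear flow of harmonic-map type.

**Lemma B.2 (Excess over all levels).** *Let $s>0$ and $0\le h_j\le2^{-j}s$ for $j\ge1$. Then*
$$\sum_{j\ge1}2^j\rho(S_s,S_{s+h_j})^2\le4s\gamma'(s).$$

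*Proof.* Let $X_a$ be the diagonal matrix of the $a$-th attribute. Then $\Phi_h=e^{-h\mathcal L}$, where

$$\mathcal LY=\sum_{a=1}^d\big(X_a^2Y+YX_a^2-2X_aYX_a\big).$$

For $Y\succ0$, put $C_a=X_aY-YX_a$ and define

$$\mathcal E(Y)=-\operatorname{tr}(Y^{-1}\mathcal LY)=2\sum_a\big(\operatorname{tr}(Y^{-1}X_aYX_a)-\operatorname{tr}X_a^2\big)=\sum_a\|Y^{-1/2}C_aY^{-1/2}\|_F^2,$$

$$G(Y)=\sum_a\big(X_aYX_a-YX_aY^{-1}X_aY\big).$$

Thus $\mathcal E\ge0$ and $\gamma'(s)=\mathcal E(S_s)$. Expanding the products gives two identities, the second for symmetric $H$:

$$G(Y)+\mathcal LY=-\sum_aC_aY^{-1}C_a^\top\preceq0,\qquad d\mathcal E(Y)[H]=-2\operatorname{tr}\big(Y^{-1}HY^{-1}G(Y)\big).\tag{3}$$

Solve $\dot Y_h=G(Y_h)$ with $Y_0=S_s$. Put $\nu(h)=\|Y_h^{-1/2}\dot Y_hY_h^{-1/2}\|_F$ and $L(h)=\int_0^h\nu$. By (3), $\frac{d}{dh}\mathcal E(Y_h)=-2\nu(h)^2$, so $\int\nu^2\le\gamma'(s)/2$.

Since $|\frac d{dh}\ln v^\top Y_hv|\le\nu(h)$ for $v\ne0$, we have $e^{-L(h)}S_s\preceq Y_h\preceq e^{L(h)}S_s$. Moreover $L(h)^2\le h\gamma'(s)/2$. The solution therefore exists and is positive definite for all $h\ge0$.

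The first part of (3) gives $\frac d{du}\Phi_{h-u}(Y_u)\preceq0$, so $Y_h\preceq S_{s+h}$. The Riemannian distance between $A$ and $B$ for the metric $\|Y^{-1/2}\,dY\,Y^{-1/2}\|_F$ is $(\sum_i\ln^2\mu_i(B^{-1}A))^{1/2}$ (Bhatia, 2007, Chapter 6). Since $L(h)$ is the length of a path from $S_s$ to $Y_h$,

$$\rho(S_s,S_{s+h})\le\rho(S_s,Y_h)\le L(h).$$

Finally, $L$ is nondecreasing. Integrating over the intervals $[2^{-j}s,2^{1-j}s]$ and applying Hardy's inequality gives

$$\sum_{j\ge1}\frac{2^j}{2s}L(2^{-j}s)^2\le\int_0^\infty\frac{L(h)^2}{h^2}\,dh\le4\int_0^\infty\nu^2\le2\gamma'(s).\qquad\square$$

**Lemma B.3 (Determinant chaining).** *Let matrices $A_u\succ0$ be indexed by a finite forest of depth at most $M$, where $M\ge1$. Suppose $A_u\preceq aI$ at the roots. Let $R$ be the sum of $\rho(A_u,A_{\operatorname{parent}(u)})^2$ over all other vertices. Then on a subspace of codimension at most $MR/4$, we have $v^\top A_uv\le e^2a\|v\|^2$ for all $u$.*

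*Proof.* Start with $B=aI$ and process parents before children. We increase $B$ so that $A_u\preceq e^{j/M}B$ for every processed vertex $u$ of depth $j$. This holds at the roots.

For a new vertex $u$ of depth $j\ge1$, let $\mu_i$ be the eigenvalues of $(e^{(j-1)/M}B)^{-1}A_u$. The matrix $e^{(j-1)/M}B$ dominates the parent's matrix, so $\sum_i(\ln_+\mu_i)^2\le\rho(A_u,A_{\operatorname{parent}(u)})^2$. With $\varphi(y)=\max\{1,y\}$, replace $B$ by

$$B^{1/2}\,\varphi\big(e^{-j/M}B^{-1/2}A_uB^{-1/2}\big)\,B^{1/2}.$$

The new matrix dominates both $B$ and $e^{-j/M}A_u$. Its log-determinant is larger by

$$\sum_i\Big(\ln\mu_i-\frac1M\Big)_+\le\frac M4\sum_i(\ln_+\mu_i)^2.$$

At the end, $B\succeq aI$, $\ln\det(B/a)\le MR/4$, and $A_u\preceq eB$ for all $u$. At most $MR/4$ eigenvalues of $B$ exceed $ea$. Take the span of the other eigenvectors. $\square$

**Lemma B.4 (Between grid points).** *Let $\|v\|=1$, $g(t)=v^\top K_tv$ and $m=1+\lceil\ln(1/\lambda)\rceil$. Suppose each $t\in[b/2,b]$ has a point $t'\in[t,b]$ with $t'-t\le\eta b$ and $g(t')\le22\lambda$. If $1/\eta\ge\min\{d,8m^2\}$, then $g\le63\lambda$ on $[b/2,b]$.*

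*Proof.* By (1), $g(t)$ is the mean of a fixed nonnegative function of $\omega\sim\mathcal N(0,2tI_d)$. If $\eta\le1/d$, comparing densities gives

$$g(t)\le(t'/t)^{d/2}g(t')\le(1+2\eta)^{d/2}\cdot22\lambda\le22e\lambda.$$

Now suppose $\eta\le1/(8m^2)$. The function $g$ is entire, and $|g(z)|\le\frac1n(\sum_i|v_i|)^2\le1$ when $\operatorname{Re}z\ge0$. This half-plane contains the Bernstein ellipse of $[b/2,b]$ with parameter $5$. Hence some polynomial $p$ of degree $m$ has $|g-p|\le2\cdot5^{-m}/4\le\lambda$ on the interval (Trefethen, 2013, Theorem 8.2).

Markov's inequality gives $\|p'\|_\infty\le4m^2\|p\|_\infty/b$ on the interval. Therefore $\|p\|_\infty\le23\lambda+\frac12\|p\|_\infty$, and so $g\le47\lambda$. $\square$

## C Proof for Theorem 3.3

Let $w_i=\max_t\operatorname{wc}(V_i,K_t)$. This sequence is nonincreasing, and $w_0\le1$. If it reaches $0$ there is nothing more to prove.

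Put $f_i=K_{t_i}u_i/\sqrt{w_i}$. Then $f_i=K_{t_i}^{1/2}a_i$ for a unit vector $a_i$, and $P_{V_i}^\perp f_i=\sqrt{w_i}\,u_i$. In particular, $\operatorname{dist}(f_i,V)^2\le\max_t\operatorname{wc}(V,K_t)$ for every subspace $V$.

Suppose some subspace of dimension at most $k$ has error at most $\lambda$ at all bandwidths. Consider

$$F=P_{V_N}^\perp[f_N,\dots,f_{N+2k-1}].$$

In the basis $u_N,\dots,u_{N+2k-1}$ this matrix is triangular, so $\det(F^\top F)\ge w_{N+2k}^{2k}$. Its squared singular values sum to at most $2kw_N$. The $k$ smallest sum to at most $2k\lambda$, because $F$ is within that squared Frobenius distance of a matrix of rank at most $k$. By AM–GM, $\det(F^\top F)\le(2w_N)^k(2\lambda)^k$. Thus

$$w_{N+2k}\le2\sqrt{w_N\lambda}.$$

Apply Theorem 3.2 with $\lambda=2^{-j-4}$. The error falls from at most $2^{-j}$ to at most $2^{-j-1}$ within $C2^j\ell(2^{-j})$ steps. It is therefore at most $2^{-J}$ after $C'2^J\ell(2^{-J})$ steps, for an absolute $C'\ge2$. Choose the largest $J\ge0$ with $C'2^J\ell(1/r)\le r$. If none exists, the theorem is trivial. Otherwise $2^J\le r$, and so $w_r\le2^{-J}\le2C'\ell(1/r)/r$. Convexity extends the bound to mixtures.

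To restrict the scan, note that $0\le K_t\le K_s$ entrywise for $s\le t$. Hence

$$\|K_s-K_t\|_2^2\le\|K_s-K_t\|_F^2\le\|K_s\|_F^2-\|K_t\|_F^2.$$

Choose $O(r^2)$ bandwidths at which $\|K_t\|_F^2\in[0,1]$ is spaced by at most $r^{-2}$. The argument above applies unchanged to this finite set, and the remaining bandwidths add at most $1/r$ to the error. $\square$

## D Proof for Theorem 3.4

Let $\Lambda(K)\in(0,1/k]$ be the unique $\lambda$ with $\gamma_\lambda(K)=k$. For $K=\int K_t\,d\pi$, put $\bar\Lambda=\int\Lambda(K_t)\,d\pi$. Then $K/\bar\Lambda$ is an average of the matrices $K_t/\Lambda(K_t)$. Concavity of $\ln\det$ gives $\gamma_{\bar\Lambda}(K)\ge k$, that is, $\bar\Lambda\le\Lambda(K)$.

Let $\lambda_j=2^{-j}/k$ for $0\le j\le J=\lceil\log_2(1/\varepsilon)\rceil$. Let $T_j$ be the largest $t$ with $\gamma_{\lambda_j}(K_t)\le k$, omitting $j$ if no such $t$ exists. Apply Theorem 3.2 to each pair $(\lambda_j/3,T_j)$, and let $V$ be the sum of the resulting subspaces. Since $\gamma_{\lambda_j/3}(K_{T_j})\le3k$, its dimension is as claimed.

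Given $t$, take the largest $j\le J$ with $\Lambda(K_t)\le\lambda_j$. Then $t\le T_j$ and $\lambda_j\le2\Lambda(K_t)+\varepsilon/k$. Integrating over $t$,

$$\operatorname{wc}(V,K)\le\frac13\int\Big(2\Lambda(K_t)+\frac\varepsilon k\Big)d\pi\le\frac13\Big(2\Lambda(K)+\frac\varepsilon k\Big).$$

This is at most $\lambda$ whenever $\gamma_\lambda(K)\le k$ and $\lambda\ge\varepsilon/k$. $\square$

## E Proof for Theorem 3.5

Write $E_q=(1+\delta)^{-q}$. Each $t_q$ exists because $e_k(K_0)=0$ and $e_k(K_t)$ is continuous on $[0,\infty]$.

Fix $q$ and take $\lambda=\delta E_q/k$. Every discarded eigenvalue of $K_{t_q}$ is at most $E_q/(\bar d-k)\le\delta\lambda$. Hence $P_V^\perp\preceq(1+\delta)S_{t_q}^{-1}$. For $s\le t_q$, Lemma 3.1 gives

$$\operatorname{av}(V,K_s)\le(1+\delta)\sum_i\frac{\lambda\,\sigma_i(K_{t_q})}{\lambda+\sigma_i(K_{t_q})}\le(1+\delta)(k\lambda+E_q)=(1+\delta)^2E_q.$$

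Now fix any $s$. If $e_k(K_s)>E_1$, then $\operatorname{av}(V,K_s)\le1\le(1+\delta)e_k(K_s)$. Otherwise take the largest $q\le Q$ with $e_k(K_s)\le E_q$. Then $s\le t_q$ and $E_q\le\max\{(1+\delta)e_k(K_s),\varepsilon\}$. This proves the bound for Gaussian kernels.

It extends to mixtures because $\operatorname{av}(V,\cdot)$ is linear, while $e_k$ is a minimum of linear functions and hence concave. $\square$

## F Proofs for Section 4

The *mass* of a location is the fraction of nodes placed there.

### F.1 Proof for Theorem 4.1

(a) Let $m=\lfloor\sqrt{2Q\bar d}\rfloor+1$ and $n=4m^2\bar d$. The dataset consists of two kinds of cluster pairs.

- There are $m$ *transient* pairs. In pair $j$, each cluster has $m$ locations, each repeated $\bar d$ times. Distinct locations have squared distance $4^{j-1}$ within a cluster and $4^j$ across the pair.
- There are $\bar d$ *persistent* pairs. Each of their clusters is one location repeated $m^2$ times.

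All other distinct locations have squared distance $4^m$. These distances form a finite ultrametric, so they are realized in a Euclidean space.

For each pair, the difference of its two cluster indicators is an eigenvector of every $K_t$. Put $h(t)=1-e^{-4^mt}$. Each persistent pair has eigenvalue $h(t)/(4\bar d)$. The vector $v_j$ of transient pair $j$ has eigenvalue

$$\mu_j(t)=\frac1{4m}\Big(e^{-4^{j-1}t}-e^{-4^jt}+\frac{1-e^{-4^{j-1}t}}m\Big).$$

Telescoping gives $\sum_j\mu_j(t)\le h(t)/(2m)$.

For a radial kernel, denote averages over $\pi$ by bars. If $\bar h>0$, at most $2\bar d/m$ indices have $\bar\mu_j\ge\bar h/(4\bar d)$. Every other $v_j$ has eigenvalue strictly below the $\bar d$-th largest, so it is orthogonal to that kernel's features. If $\bar h=0$, every $v_j$ lies in the null space and is again orthogonal to the features.

Since $2Q\bar d/m<m$, some $v_j$ is orthogonal to $V$. At $t=4^{1-j}\ln2$,

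$$\operatorname{wc}(V,K_t)\ge\mu_j(t)\ge\frac7{64m}\ge\frac1{25\sqrt{Q\bar d}}.$$

(b) Take orthonormal vectors $b_0,\dots,b_{\bar d}$. Put mass $(1-\varepsilon)/2$ at each of $\pm\eta b_0$, and mass $\varepsilon/\bar d$ at each of $b_1,\dots,b_{\bar d}$. Then $e_2(K_\infty)\le\varepsilon$. The difference $v$ of the indicators of $\pm\eta b_0$ is an eigenvector of $K_t$ with eigenvalue $\frac{1-\varepsilon}2(1-e^{-4t\eta^2})$.

As $\eta\to0$, each $t_q$ has a finite positive limit, and $K_{t_q}$ tends to a matrix of rank $\bar d+1$. The eigenvalue of $v$ at $t_q$ tends to $0$. So $v\perp V$ for small $\eta>0$, which gives $\operatorname{av}(V,K_\infty)\ge(1-\varepsilon)/2$. $\square$

### F.2 Proof for Theorem 4.2

In (a), take $\beta=\lceil8A\rceil$ and $p=k-1$. In (b), take $\beta=8$ and $p=\lfloor k/6\rfloor$; the hypothesis forces $k>12$. Let $J=\lfloor\log_\beta(1/\varepsilon)\rfloor-1$. Then $J\ge\frac13\log_\beta(1/\varepsilon)$ and $\varepsilon\le\beta^{-J-1}$.

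For $1\le j\le J$ and $1\le a\le p$, put mass $\beta^{-j}/p$ at the point $aR^j\in\mathbb R$. Put the remaining mass at $0$. The normalized indicators $u_{ja}$ of the points $aR^j$ are orthonormal.

Let $t_j=R^{1-2j}$, and let $R\to\infty$ with $n$ fixed. Then $K_{t_j}$ tends to a block-diagonal matrix $K^{(j)}$. One block contains $0$ and all levels below $j$, and every other location forms its own block. Each block has rank one, with eigenvalue equal to its mass. All $o(1)$ terms below are uniform in $V$.

In case (a), $e_k(K^{(j)})\le2\beta^{-j-1}$. The hypothesis on $V$ gives

$$\frac{\beta^{-j}}p\sum_a\|P_V^\perp u_{ja}\|^2\le3A\beta^{-j-1}+o(1)\le\frac38\beta^{-j}+o(1).$$

In case (b), take $\lambda_j=\beta^{-j}/(3p)\ge\varepsilon/k$. Then

$$\gamma_{\lambda_j}(K^{(j)})\le\ln(1+k/\varepsilon)+\frac{24p}7\le\frac k3+\frac{4k}7<k.$$

For large $R$ the guarantee applies to $K_{t_j}$, and it gives $\|P_V^\perp u_{ja}\|^2\le\frac13+o(1)$.

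In both cases, $\sum_a\|P_Vu_{ja}\|^2\ge p/2$ for every $j$ once $R$ is large. Summing over $j$ gives $\dim V\ge pJ/2$. $\square$

### F.3 Proof for Proposition 4.3

Work first on the torus $(\mathbb R/2\pi\mathbb Z)^q$ with normalized measure. Let $f$ be a smooth even probability density, and let $\tau,\alpha>0$. Index $n=N^q$ nodes by $\xi\in\{1,\dots,N\}^q$, and set

$$D_{\xi\zeta}=\tau\|\xi-\zeta\|^2+1-\hat f(\xi-\zeta).$$

This is a squared Euclidean distance, because $1-\hat f(\xi-\zeta)=\frac12\int|e^{\mathrm i\xi\cdot y}-e^{\mathrm i\zeta\cdot y}|^2f(y)\,dy$. Moreover $(nK_t)_{\xi\zeta}=\hat p_t(\xi-\zeta)$, where

$$p_t=e^{-t}\sum_{j\ge0}\frac{t^j}{j!}\,e^{t\tau\Delta}f^{*j}\ \ge\ \frac14\,e^{t\tau\Delta}f\qquad(1\le t\le2).$$

The unit vectors $\phi_y=n^{-1/2}(e^{\mathrm i\xi\cdot y})_\xi$ satisfy $n\int\phi_y\phi_y^*\,dy=I$. Since $|\hat p_t(\xi)|\le e^{-\tau\|\xi\|^2}$ is summable, $\|nK_t\phi_y-p_t(y)\phi_y\|\to0$ as $N\to\infty$, uniformly in $y$ and $t\in[1,2]$.

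Take $V$ from the hypothesis with $\lambda=\alpha/(16n)$, and let $E=\{\sup_{1\le t\le2}e^{t\tau\Delta}f>\alpha\}$. For $y\in E$, choose $t$ with $p_t(y)>\alpha/4$. By Cauchy–Schwarz, $K_t\succeq K_t\phi_y\phi_y^*K_t/(\phi_y^*K_t\phi_y)$. Therefore

$$\frac\alpha{16}\ge p_t(y)\|P_V^\perp\phi_y\|^2-o(1).$$

For large $N$ it follows that $\|P_V\phi_y\|^2\ge1/2$ on $E$. Hence $n|E|/2\le\dim V\le16C_0n/\alpha$, that is, $|E|\le32C_0/\alpha$.

Given a smooth, even, compactly supported $f\ge0$ on $\mathbb R^q$, periodize it with period $2\pi/\sqrt\tau$. This only increases its heat extension. Rescaling the torus bound and letting $\tau\to0$ gives the weak-type bound on $\mathbb R^q$. Symmetrization and density extend it to all of $L^1(\mathbb R^q)$. $\square$
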